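# The Price of Foresight in Parcel Consolidation with On-Time Delivery Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A carrier that consolidates parcels must choose when and how to ship before it knows what a consumer will order next, and it is judged by on-time delivery rates over all consumers. We determine the worst-case cost of this ignorance when $L$ rates are tracked and each of $K$ shipping methods has a flat fee per shipment, a fixed transit time, and no capacity limit. The benchmark is a clairvoyant who knows every order and chooses the groups, methods, and departure times. (1) For $0<\varepsilon\le1$, keeping every late rate within a factor $1+\varepsilon$ of the clairvoyant's multiplies expected fees by $O(\log(2K/\varepsilon))$, whatever $L$ is. This is tight when $K,L\ge2$. (2) Matching the rates exactly costs a factor $\Theta(\log 2K)$ with one target and $\Theta(\log 2L)$ with one method. With two of each, no finite factor suffices. (3) With one method and arbitrarily many targets, the factor is exactly $(1+\varepsilon)\ln(1+1/\varepsilon)$. For independent, identically distributed consumers with boundedly many parcels, a dual price algorithm attains the upper bounds without knowing the distribution, up to an additive $1/2$ in the factor and a sublinear constraint violation.

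**Keywords:** shipment consolidation • on-time delivery • competitive analysis • online optimization

## Introduction

Chen et al. (2024) describe the system that Cainiao uses to merge parcels addressed to the same consumer. It has no information about future orders, and its service constraints are aggregate. For example, a given share of all parcels must arrive within 10 days. The system prices these on-time delivery (OTD) constraints with dual variables, and the authors prove sublinear bounds on its optimality gap and constraint violation.

Their offline benchmark is built from the parcel sets that the system itself made final. If a parcel is released an hour before a companion is ordered, it also travels without that companion in the benchmark. The bounds therefore measure the cost of learning the dual prices. They leave open how much the carrier loses by not knowing future orders.

Aggregate constraints make this question different from the usual one in competitive analysis. Suppose that an economy method takes 20 days and is nearly free, and that an express method takes 9 days. Every parcel must arrive within 20 days, and a given share must arrive within 10. Holding a parcel even briefly commits the carrier to an express fee. A clairvoyant pays that fee only for consumers who are about to order many parcels. If the number of parcels is geometric, an online carrier cannot recognize these consumers. It must still reach the same 10-day rate, and it can do so only by paying more.

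We call the worst-case ratio of online fees to clairvoyant fees, at the same service level, the *price of foresight*. Table 1 gives its value.

**Table 1.** Price of Foresight with Flat Fees, Fixed Transit Times, and No Capacity Limit

| | Late rates matched exactly | Late rates within a factor $1+\varepsilon$, $0<\varepsilon\le 1$ |
|---|---|---|
| One target, $K$ methods | $\Theta(\log 2K)$ | $\Theta(\log 2K)$ |
| One method, $L$ targets | $\Theta(\log 2L)$ | $\Theta(\log(2\min\{L,1/\varepsilon\}))$ |
| $K\ge2$ and $L\ge2$ | $\infty$ | $\Theta(\log(2K/\varepsilon))$ |

The paper makes two kinds of contribution.

- On the methodological side, we construct online rules that pay a logarithmic factor on fees but only a factor $1+\varepsilon$, or exactly 1, on priced lateness. Such rules can be combined with dual prices to meet aggregate constraints. We prove matching lower bounds that hold even when the order distribution is known.
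- On the application side, we obtain a guarantee that covers departure times as well as groups and methods. The general upper bound extends to individual due dates and to random delays that do not depend on the method. It extends to weight fees at an additive cost. If transit-time noise may depend arbitrarily on the method, we show that no guarantee of this form exists.

The *Related Literature* section places these results. The *Solution Approach* section gives the model and algorithms, and the *Results* section states the theorems. All proofs are in Appendix A.

## Related Literature

### Shipment Consolidation

Higginson and Bookbinder (1995) and Wei et al. (2021) use dynamic programming to decide when to release orders under a known arrival law. The latter include deadlines and expedited shipping. Xu et al. (2023) choose among several shipping methods for orders that have already been placed. Suriyanarayana et al. (2024) approximate offline joint replenishment when some demands may be rejected. Ashlagi et al. (2018) and Pavone et al. (2020) group requests online under a common waiting limit, without aggregate service constraints.

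We keep the aggregate constraints and the unknown future of Chen et al. (2024), and we let the benchmark choose its own timing. Our tariffs are more restricted than theirs, and we do not model packing or customs rules.

### Online Algorithms with Delay

With one method and an objective of fees plus delay, consolidation is the TCP acknowledgment problem of Dooly et al. (2001). Karlin et al. (2003) obtain the randomized ratio $e/(e-1)$, and Buchbinder et al. (2007) give a primal-dual proof. Bhore et al. (2026) and Lu et al. (2026) study delay costs that are not additive over requests. With several methods and one hard promise, the problem is close to the parking permit problem, whose randomized ratio is $\Theta(\log K)$ (Meyerson 2005). Li et al. (2018) extend permits to demands with flexible dates.

We borrow three tools. Our dispatch step is the update and rounding of Buchbinder et al. (2007) with different parameters, and Theorem 2(ii) follows directly from it. Our upgrade step uses the exponential updates of online covering (Buchbinder and Naor 2009) with Meyerson's threshold rounding. Our lower bounds build on Meyerson's random instance and on the memoryless instance for ski rental (see Karlin et al. 1994).

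Two obstacles remain. (1) A ratio for fees plus delay does not preserve a service level. (2) A parcel that has left by a slow method cannot use a faster trip booked later, so the problem is not a covering problem. To our knowledge, the general upper bound and the classification in Table 1 are new.

### Online Linear Programming

Dual descent handles long-run constraints when each request can be optimized exactly (Balseiro et al. 2020, Li et al. 2023), and Chen et al. (2024) allow its updates to be delayed. Here each request is itself an online problem. We replace exact optimization with an online version of the Lagrangian-multiplier-preserving guarantee of Jain and Vazirani (2001). The price update then needs only a standard drift argument (Neely 2010).

## Solution Approach

### Model

Method $k$ charges $F_k>0$ per shipment and has transit time $\tau_k\ge0$. A consumer's *history* $\sigma$ is a finite list of parcel creation times in a known horizon $[0,T]$. A *plan* partitions the parcels into shipments. It gives each shipment a method and a departure time no earlier than the creation of its parcels.

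Let $C$ be the plan's total fee. For each promise $l$ in a set $\mathcal L$ of $L$ targets, let $Z_l$ count the parcels delivered more than $l$ after their creation. The OTD rate for $l$ is $1-\mathbb E Z_l/\mathbb E|\sigma|$.

An *online policy* decides what departs at time $t$ from the parcels created up to and including $t$. A *clairvoyant policy* sees all of $\sigma$. Both may randomize. Stars mark the benchmark's quantities.

The price of foresight $\rho(K,L,\varepsilon)$ is the infimum of the numbers $\alpha$ with the following property. For any choice of at most $K$ methods and at most $L$ targets, any finitely supported law of $\sigma$, and any clairvoyant policy, some online policy satisfies

$$\mathbb EC\le\alpha\,\mathbb EC^*,\qquad \mathbb EZ_l\le(1+\varepsilon)\,\mathbb EZ_l^*\quad\forall l\in\mathcal L. \tag{1}$$

This online policy may depend on the law.

An *$(\alpha,\varepsilon)$-rule* assigns an online policy to each dual price vector $\mu\ge0$ so that, for every history and every plan for that history,

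$$\mathbb E[C+\mu^\top Z]\le\alpha C^*+(1+\varepsilon)\mu^\top Z^*. \tag{2}$$

The expectation in (2) is over the rule's own randomness. The consolidation module below supplies a rule, and the pricing module chooses $\mu$.

### Consolidation Module

**Methods.** Round each fee up to a power of four. Then repeatedly delete a method if another remaining method is no slower and no dearer. The survivors satisfy $\tau_1>\tau_2>\cdots$ and $F_{k+1}\ge4F_k$. Any plan can be converted to them at no more than four times its cost and with no later delivery. We continue to write $K$ for their number.

**Claims.** A *claim* consists of a parcel created at time $a$, a due date $e$, and a price that is lost if the parcel arrives after $e$. Its *class* is the least $i$ with $a+\tau_i\le e$. Its *window* is $W=[a,b]$, where $b=e-\tau_i$. A claim without a class is missed by every plan, and we drop it.

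We treat a claim as a continuum of *units* whose total measure is its price. Units are handled one after another, with no time elapsing.

**Blocks.** For $k\ge2$, let $\Delta_k=\tau_{k-1}-\tau_k$. The *$k$-blocks* are the intervals $((r-1)\Delta_k,r\Delta_k]$ for integers $r$, and $B_k(t)$ is the one containing $t$. A block's *closing trip* leaves at its right endpoint by method $k$. Thus

$$\text{the closing trip of }B_k(t)\text{ delivers strictly before }t+\tau_{k-1}. \tag{3}$$

Once this trip is booked, waiting is better than leaving by a slower method.

**Parameters and state.** Set

$$m=\lceil\log_2(K/\varepsilon)\rceil,\quad\delta=2^{-m},\quad\theta=10(m+1),\quad u_k=F_k/\theta.$$

Let $\gamma_0=0$ and $\gamma_n=2^{n-1}\delta$ for $n\ge1$, so that $\gamma_{m+1}=1$. Each $k$-block $B$ has a *stage* and a *load* $\ell_B$, both initially zero. Its *level* is $x_B=\delta(\exp(\ell_B/u_k)-1)$. At time $t$, write

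$$S_i=\sum_{k>i}x_{B_k(t)}.$$

Each class $i$ also has a measure $\nu_i$ on the time axis, initially zero.

**Algorithm 1** (Consolidation at Given Dual Prices)

Draw one number $U$ uniformly from $(0,1)$. Give each parcel a claim with due date $a+l$ and price $\mu_l/(4\theta)$ for every $l$. Also give it a terminal claim with due date $T+\tau_1$ and infinite price.

1. *Timing.* A unit of class $i\ge2$ is *early* if $B_i(a)$ is in a stage at most $m$ when the unit's turn comes at time $a$. It is handled then. Every other unit is *deferred* and is handled at time $b$, after that time's early units.
2. *Charging.* A unit of class $i$ is *free* if $S_i\ge1$, or if it is deferred and $\nu_i(W)\ge1$. Otherwise it is *charged*.
3. *Upgrade.* A charged unit of class $i$ handled at time $t$ adds its measure to the load of $B_k(t)$ for every $k>i$. While any unit is handled, book the closing trip of $B_k(t)$ whenever $S_k<U\le S_{k-1}$.
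4. *Probe.* A charged early unit joins the list of the current stage $n$ of $B_i(a)$. The stage ends when the listed units whose windows contain the present time reach measure $u_i$. These units are its *witnesses*. At that moment, book an immediate method-$i$ trip if $U\le\gamma_n$, and book the block's closing trip if $U\le\gamma_{n+1}$. Stage $n+1$ starts with an empty list.
5. *Dispatch.* Charged deferred units add mass to $\nu_i$ at the present time, at rate $(\nu_i(W)+\delta)/u_i$ per unit of measure. Book an immediate method-$i$ trip whenever the total mass of $\nu_i$ reaches a point of $U+\mathbb Z$.
6. *Departure.* After all handling at time $t$, select an outstanding booked trip with the earliest delivery. If it leaves now, it takes every waiting parcel. Cancel all other trips due to leave now, as well as empty trips.

Only the bookings depend on $U$. The loads, stages, and charged units are determined by the history.

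The probe step addresses the second obstacle above. A parcel can safely wait for method $i$ once a closing trip is booked. The probability of that booking doubles each time the arrivals show that one method-$i$ trip could have saved claims worth $u_i$.

### Pricing Module

Suppose that $N$ consumers appear at fixed times and that the required OTD rates are $\beta_l\in[0,1]$. Start from $\mu=0$. Serve consumer $i$ with an $(\alpha,\varepsilon)$-rule, using fresh randomness and the prices $\mu^i$ in force when that consumer appears. When the consumer's plan is final, set

$$\mu\leftarrow(\mu+\eta g^i)^+,\qquad g^i_l=Z^i_l-(1+\varepsilon)(1-\beta_l)|\sigma^i|. \tag{4}$$

This is the delayed update of Chen et al. (2024). Let $d_i$ be the number of later consumers who appear before the update of consumer $i$.

## Results

Unless a statement says otherwise, fees are flat, transit times are fixed, and shipments have no capacity limit.

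### The Price of Foresight

**Theorem 1.** *Let $K,L\ge1$ and $0\le\varepsilon\le1$. Put $\Lambda=\min\{L,1/\varepsilon\}$ if $K=1$ or $L=1$, and $\Lambda=1/\varepsilon$ otherwise. Then, with absolute constants,*

$$\rho(K,L,\varepsilon)=\Theta(\log(2K\Lambda)).$$

*In particular, $\rho$ is infinite exactly when $\varepsilon=0$ and $K,L\ge2$. For $\varepsilon>0$,*

$$\sup_L\rho(1,L,\varepsilon)=(1+\varepsilon)\ln(1+1/\varepsilon).$$

The upper bounds come from guarantees that hold history by history.

**Theorem 2.** *An $(\alpha,\varepsilon)$-rule exists in each of the following cases:*

(i) *any $K$ and $L$, with $0<\varepsilon\le1$ and $\alpha=320(\lceil\log_2(K/\varepsilon)\rceil+1)$;*

(ii) *$K=1$, with $\varepsilon>0$ and $\alpha=(1+\varepsilon)\ln(1+1/\varepsilon)$;*

(iii) *$L=1$, with $\varepsilon=0$ and $\alpha=41+40\ln(K+1)$;*

(iv) *$K=1$, with $\varepsilon=0$ and $\alpha=13+12\ln(1+L^2)$.*

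*Parts (i) and (ii) also hold when each parcel reveals at creation its own finite list of due dates and penalties, which may be infinite. The total penalty then replaces $\mu^\top Z$ in (2).*

Taking $\varepsilon=1$ in part (i) gives an $O(\log2K)$-competitive algorithm for fees plus individual lateness penalties or hard deadlines. Proposition A.3 shows that this order is optimal.

### Unknown Order Distributions

**Theorem 3.** *Let the histories be independent and identically distributed, each with between 1 and $\bar n$ parcels. Suppose that $\sum_i d_i\le N\bar d$ always holds and that $\varepsilon\le1$. Let $\mathrm{OPT}$ be the expected total fee of any clairvoyant who sees all $N$ histories and attains the rates $\beta_l$ in expectation. Put $H=2\bar n\sqrt L$ and $\eta=F_{\min}/(H^2(1+2\bar d))$. Then the pricing module satisfies*

$$\mathbb E\sum_i C^i\le(\alpha+\tfrac12)\,\mathrm{OPT},\qquad 
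\mathbb E\Big\|\Big(\sum_i g^i\Big)^+\Big\|_2\le H\sqrt{(2\alpha+1)(1+2\bar d)\,\mathrm{OPT}/F_{\min}}.$$

Because $\mathrm{OPT}\le N\bar nF_{\max}$, the violation is $O(\sqrt{(1+\bar d)N})$. No strict feasibility assumption is needed.

### Scope of the Model

**Corollary 1.**

(a) *Exact service. For a finitely supported law, suppose that sending each parcel at once by the fastest method has expected fee at most $V\,\mathbb EC^*$, where $V\ge1$. Then (1) can be achieved with $\varepsilon=0$ and $\alpha=O(\log(2KV))$. If $K=1$, then $\alpha=1+\ln V$ suffices.*

(b) *Weight fees. Suppose that, for constants $c$ and $\kappa$, method $k$ charges between $\max\{F_k,cw\}$ and $F_k+\kappa cw$ for total weight $w$. Then every $(\alpha,\varepsilon)$-rule for the flat fees $F_k$ is an $(\alpha+\kappa,\varepsilon)$-rule.*

(c) *Random delays. Theorem 2(i) and (ii) hold for expected lateness when each parcel suffers an additional delay whose law is finitely supported, known at creation, and independent of the plan.*

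With one method, $V$ can be taken to be the clairvoyant's expected number of parcels divided by its expected number of shipments. The illustrative tariffs in Table 2 of Chen et al. (2024) satisfy part (b) with $\kappa=1.25$. The independence in part (c) cannot simply be removed.

**Proposition 1.** *If transit times may have arbitrary method-dependent laws, then no finite $\alpha$ satisfies (1) on all instances, even for $K=2$, $L=1$, and any fixed $\varepsilon$.*

## Conclusion

For flat fees and fixed transit times, the price of foresight is now determined up to absolute constants for every number of methods, every number of targets, and every tolerance $\varepsilon\in[0,1]$. A logarithmic factor suffices to come close to a clairvoyant's service. Exact matching has a bounded price if and only if there is one method or one target.

We have not optimized the constants outside Theorem 2(ii) or tested the algorithms on data. The instance behind Proposition 1 has very small late rates, so guarantees with an additive tolerance may still be possible under method-dependent noise.

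## Appendix A. Proofs

We first reduce (2) to three conditions on the charged units and verify them for each rule. We then prove the lower bounds and assemble the theorems.

### A.1. Reformulation by Charges

All integrals are over charged units. Let $p(z)$ be the probability that the claim containing unit $z$ is met. A trip by method $k$ at time $s$ *covers* a unit if $a\le s$ and $s+\tau_k\le e$.

**Proposition A.1.** *Let claim prices equal the penalties divided by $\omega$. Suppose that*

(C1) *the claim of every free unit is always met;*

(C2) *every possible method-$k$ trip covers charged units of measure at most $F_k$;*

(C3) *$\mathbb EC\le\omega\int(p(z)+\varepsilon)\,dz$.*

*Then (2) holds with $\alpha=(1+\varepsilon)\omega$.*

**Proof.** Let $Y$ be the measure of the charged units and $\Pi$ the total price of the missed claims. By (C1), $\mathbb E\Pi=\int(1-p)\,dz$. Adding (C3) gives

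$$\mathbb EC/\omega+\mathbb E\Pi\le(1+\varepsilon)Y.$$

We may move any benchmark departure after $T$ to $T$, so the benchmark meets all terminal claims. Each charged unit is either covered by a benchmark shipment or belongs to a claim that the benchmark misses. Hence (C2) gives $Y\le C^*+\Pi^*$. Multiply by $\omega$. Dropped claims add the same penalty to both plans and preserve (2). □

For a block $B$, let $F_B$ be the fee of its closing trip.

**Lemma A.1.** *Suppose that block levels start at zero and never decrease, and that $F_{k+1}\ge4F_k$. Under the booking rule of Step 3:*

(a) *if $U\le S_i$ while a unit is handled at time $t$, then the closing trip of some $B_k(t)$ with $k>i$ is booked;*

(b) *the expected fee of these bookings is at most $\frac53\sum_BF_Bx_B$, evaluated at the final levels.*

**Proof.** Part (a) follows from $S_K=0<U$.

A $k$-block $B$ is booked only if $U$ lies between $\min_BS_k$ and $\max_BS_k+x_B$. Let $X_k$ be the sum of the final levels of all $k$-blocks. Each term of $S_k$ rises from zero within a block and then resets, so the total variation of $S_k$ is at most $2\sum_{j>k}X_j$. The expected number of booked $k$-blocks is therefore at most $X_k+2\sum_{j>k}X_j$. Multiply by $F_k$, sum over $k$, and use $\sum_{k<j}F_k\le F_j/3$. □

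**Lemma A.2.** *For any $\delta,\theta>0$, Step 5 has the following properties:*

(a) *a method-$i$ trip is booked inside a deferred unit's window with probability at least $\min\{1,\nu_i(W)\}$;*

(b) *expected booking fees accrue at rate $\theta(\nu_i(W)+\delta)$;*

(c) *the units charged through Step 5 in class $i$ whose windows contain a given time $s$ have measure at most $u_i\ln(1+1/\delta)$.*

**Proof.** The mass in $W$ is a consecutive stretch of the cumulative mass, which gives (a). The expected number of bookings equals the total mass, which gives (b).

For (c), let $v$ be the current value of $\nu_i([s,\infty))$. When one of these units is handled, no mass lies after $b$, so $v\le\nu_i(W)<1$. The unit raises $\ln(v+\delta)$ at rate at least $1/u_i$. This quantity never decreases and can rise only from $\ln\delta$ to $\ln(1+\delta)$ while such units are charged. □

### A.2. Bounds for Algorithm 1

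Call a class-$i$ claim *sheltered* if $i=1$ or if the closing trip of $B_i(a)$ is booked by time $a$.

**Lemma A.3.** *A class-$i$ claim is met in each of the following cases:*

(a) *the closing trip of some $B_k(a)$ with $k>i$ is booked by time $a$;*

(b) *the claim is sheltered, and a method-$i$ trip is booked to leave in $W$;*

(c) *the claim is sheltered, and the closing trip of some $B_k(b)$ with $k>i$ is booked by time $b$.*

**Proof.** Under Step 6, the earliest outstanding delivery time never increases while a parcel waits. So a parcel that is waiting while a trip is outstanding arrives no later than that trip would deliver it.

In case (a), this fact and (3) give delivery before $a+\tau_{k-1}\le a+\tau_i\le e$.

A sheltered parcel with $i\ge2$ likewise arrives strictly before $a+\tau_{i-1}$. It therefore travels by a method of index at least $i$, as is trivially true for $i=1$. If it leaves by time $b$, it arrives by $b+\tau_i=e$. Otherwise it waits throughout $W$, and the trip in (b) or (c) guarantees delivery by $e$. □

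**Proof of Theorem 2(i).** We verify the conditions of Proposition A.1 for the rounded fees.

*Condition (C1).* Deferred units are always sheltered, because $\gamma_{m+1}=1$. Lemmas A.1–A.3 give, with the state read when the unit is handled,

$$p(z)\ge\min\{1,S_i\}\ \text{ for all units},\qquad p(z)\ge\min\{1,\nu_i(W)\}\ \text{ for deferred units}. \tag{A.1}$$

For a free unit, the required trip is booked for every value of $U$. Each terminal claim has free units by Lemma A.2(c), so every parcel is shipped.

*Condition (C3).* A charged unit raises $\sum_BF_Bx_B$ at rate

$$\theta\sum_{k>i}(x_{B_k(t)}+\delta)\le\theta(p(z)+K\delta).$$

By Lemma A.1, upgrades cost at most $\frac53\theta\int(p+K\delta)\,dz$. By Lemma A.2 and (A.1), dispatch costs at most $\theta(p+\delta)$ per charged deferred unit.

Now consider a completed stage $n$. If $U\le\gamma_n$, the block's closing trip was booked by the start of that stage. Its witnesses are then sheltered, and the immediate trip lies in all their windows. Hence $p(z)\ge\gamma_n$ for each witness.

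Ending the stage books the immediate trip with probability $\gamma_n$. It newly books the closing trip with probability at most $\gamma_{n+1}-\gamma_n$. The expected fee is at most

$$F_i\gamma_{n+1}\le\theta u_i(2\gamma_n+\delta)\le\theta\int_{\text{witnesses}}(2p+\delta)\,dz.$$

Witness sets are disjoint from one another and from the deferred units. Since $K\delta\le\varepsilon$, the three steps together satisfy (C3) with $\omega=4\theta$.

*Condition (C2).* Let $\Gamma_k(s)$ be the measure of the charged units covered by a method-$k$ trip at time $s$. These units have class at most $k$. Put $\lambda=\ln(1+1/\delta)\le m+1$.

The units of class $k$ have $s\in W$. The deferred ones have measure at most $\lambda u_k$ by Lemma A.2(c).

Early units of class $k$ exist only for $k\ge2$. Their windows are shorter than $\Delta_k$, so they were created in at most two $k$-blocks. Fix one stage of one such block. Whenever a unit with $s\in W$ joins its list, all previously listed units with $s$ in their windows also contain the present time. The stage thus contributes at most $u_k$, and early units contribute at most $2(m+1)u_k$ in total.

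A unit of class $i<k$ is handled at a time $t$ with $a\le t\le e-\tau_{k-1}$. There are three cases.

- If $t\le s-\Delta_k$, then $a\le s-\Delta_k$ and $e\ge s+\tau_k=(s-\Delta_k)+\tau_{k-1}$. The unit is counted in $\Gamma_{k-1}(s-\Delta_k)$.
- If $t\ge s$, then $e\ge s+\tau_{k-1}$. The unit is counted in $\Gamma_{k-1}(s)$.
- Otherwise the unit was added to the load of one of at most two $k$-blocks. A load grows only while the level is below 1, so each load is at most $\lambda u_k$.

With $\Gamma_0=0$, we obtain

$$\sup_s\Gamma_k(s)\le2\sup_s\Gamma_{k-1}(s)+5(m+1)u_k=2\sup_s\Gamma_{k-1}(s)+F_k/2.$$

Induction using $F_{k-1}\le F_k/4$ gives $\Gamma_k\le F_k$.

Proposition A.1 and the factor of four from rounding give the ratio $16\theta(1+\varepsilon)\le320(m+1)$. The argument did not use the form of the due dates or prices. □

**Proof of Theorem 2(ii).** With one method there are no blocks, and every unit is deferred. Do not round the fee. Take $\delta=\varepsilon$ and $\omega=\theta=\ln(1+1/\varepsilon)$, and price claims as in Proposition A.1. Lemma A.2 gives (C1)–(C3). □

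### A.3. Exact Service

The term $\varepsilon$ in (C3) pays for starting the exponential updates. To remove it, we start an update only after booking, with small probability, a trip that also saves earlier claims.

Both algorithms below omit terminal claims. They send leftover parcels in one shipment by the cheapest method at time $T+\max\mathcal L$. This costs at most $C^*$ and adds 1 to $\alpha$.

**Algorithm A.1** (One Target)

1. Keep the methods with $\tau_k\le l$, and round and prune them as before. If there are none, make only the final shipment.
2. For every $k\ge1$, use half-open blocks of length $D_k=l-\tau_k$, or single instants if $D_k=0$. A closing trip delivers all parcels of its block on time.
3. Set $\theta=2(1+\ln(K+1))$, $u_k=F_k/\theta$, and $\omega=5\theta$. Use the levels
$$x_B=\big(\exp((\ell_B-u_k)^+/u_k)-1\big)/K.$$
4. Handle every unit at creation. Charge it if $S_0=\sum_kx_{B_k(t)}<1$, and in that case add it to the load of every current block. Book closing trips by the threshold rule of Step 3 of Algorithm 1.
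5. Call a $k$-block *started* once its load reaches $u_k$. Draw one method $k^\circ$ uniformly, and also book the closing trip of every started $k^\circ$-block.
6. Each parcel takes the first booked trip that delivers it on time.

**Proof of Theorem 2(iii).** Lemma A.1(a) gives (C1). Levels never exceed 1, so each load is at most $u_k(1+\ln(K+1))=F_k/2$. The parcels that a method-$k$ trip can deliver on time lie in at most two $k$-blocks. This gives (C2).

Let $n(z)$ count the blocks that contain the creation time of $z$ and are ever started. A parcel leaves before the final shipment only if it will be on time. Therefore $p(z)\ge\max\{S_0,n(z)/K\}$ for charged units, and

$$\sum_BF_Bx_B\le\theta\int\Big(S_0+\frac{n(z)}K\Big)dz\le2\theta\int p\,dz.$$

The bookings in Step 5 have expected fee

$$\sum_{B\text{ started}}\frac{F_B}K\le\theta\sum_{B\text{ started}}\frac{\ell_B}K=\theta\int\frac{n(z)}K\,dz\le\theta\int p\,dz.$$

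By Lemma A.1(b), the total is at most $\frac{13}3\theta\int p\,dz$. So (C3) holds with $\varepsilon=0$, and $\alpha=4\omega+1$. □

**Algorithm A.2** (One Method)

Write $F$ and $\tau$ for the fee and transit time. Put $D_l=l-\tau$, and ignore targets with $D_l<0$. Set $\delta=L^{-2}$, $\theta=1+\ln(1+L^2)$, $u=F/\theta$, and $\omega=12\theta$. Every trip takes all waiting parcels.

1. When a parcel is created at time $t$, its claim for $l$ is *warm* if $l$ has been triggered during $[t-D_l,t]$. Otherwise it is *cold*.
2. If the cold claims whose windows contain $t$ now have total price at least $u$, they form a *bundle* and become warm. Each target represented in the bundle is *triggered* at $t$.
3. For a new bundle, book a trip at $t$ if $U\le1/L$. If $U\le\delta$, also book a trip at $t+D_l$ for each target just triggered.
4. At the end of its window, after that time's creations, a cold claim is charged in full and adds no mass. A warm claim is charged while $\nu(W)<1$ and is handled by Step 5 of Algorithm 1.

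**Proof of Theorem 2(iv).** Lemma A.2(a) gives (C1).

Fix a time $s$, and consider the claims that stay cold and have $s\in W$. When the last of them was created, all their windows contained that time. Their total price is therefore below $u$. Warm units contribute at most $u\ln(1+L^2)$ by Lemma A.2(c). This gives (C2).

Every warm claim is met with probability at least $\delta$. Writing $|\nu|$ for the final mass, Lemma A.2 therefore gives

$$F|\nu|\le2\theta\int p\,dz.$$

A bundle has expected fee at most $F(1/L+L\delta)=2F/L$. If all its units are charged, their integral of $p$ is at least $u/L$. Such bundles together cost at most $2\theta\int p\,dz$.

Any other bundle, formed at time $t$, contains a claim with $\nu(W)\ge1$. Here $W\subseteq[t-D_l,t+D_l]$ for a target $l$ triggered at $t$. Successive triggers of $l$ are more than $D_l$ apart, so for each $l$ these intervals cover any point at most twice. There are thus at most $2L|\nu|$ such bundles, and they cost at most $4F|\nu|$.

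The total fee is at most $(2+2+8)\theta\int p\,dz$. So (C3) holds with $\varepsilon=0$, and $\alpha=\omega+1$. □

### A.4. Lower Bounds

Fix $q\in(0,1)$ and integers $1\le r\le R$. Let $X\in\{0,\dots,R\}$ satisfy $\Pr(X\ge j)=q^j$ for $j\le R$. For any $J\in\{1,2,\dots,\infty\}$ independent of $X$, summing a geometric series gives

$$\Pr(X\ge J)\ge(1-q)\,\mathbb E(X-J+1)^+. \tag{A.2}$$

Define

$$A_+=\mathbb E[X\mathbf 1_{X\ge r}],\qquad A_-=\mathbb E[X\mathbf 1_{X<r}],\qquad\Psi=(1-q)(A_+-\varepsilon A_-)/q^r.$$

**Proposition A.2.** *We have $\rho(2,2,\varepsilon)\ge\Psi$. For every integer $h\ge1$,*

$$\rho(1,hR,\varepsilon)\ge\Psi\,\frac{hq^r}{1+hq^r}.$$

**Proof.** *Two methods.* A slow method has fee $f$ and transit time 2. A fast method has fee 1 and transit time 0. The promises are 1 and 2. Parcels are created at times $j/R$ for $j=1,\dots,X$.

If $X\ge r$, the clairvoyant sends all parcels together by the fast method when the last is created. Otherwise it sends each one immediately by the slow method. Thus $\mathbb EC^*\le q^r+fR$, $Z_2^*=0$, and $\mathbb EZ_1^*=A_-$.

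An online policy satisfying (1) has $Z_2=0$ almost surely. Fix its randomness. Let $J$ be the first parcel that it does not send immediately by the slow method when $X=R$, with $J=\infty$ if there is none. Then $J$ is independent of $X$.

If $X\ge J$, parcel $J$ must use the fast method. In all cases, $Z_1\ge X-(X-J+1)^+$. The constraint on $Z_1$ and (A.2) give $\mathbb EC\ge(1-q)(A_+-\varepsilon A_-)$. Let $f\to0$.

*One method.* Let the fee be 1 and the transit time 0. Take an integer $M>2R+2$ and put $s_i=M^{-i}$. The promises are $js_i$ for $1\le i\le h$ and $1\le j\le R$. We add up the lateness constraints, giving promise $js_i$ weight $M^{-i}$.

Let $X_1,\dots,X_h$ be independent copies of $X$. For $i\le h$, a burst of $M^i$ parcels is created at time $a_i$, where

$$a_1=0,\qquad a_{i+1}=a_i+(X_i+\tfrac12)s_i.$$

The clairvoyant ships at $a_i$ whenever $X_i\ge r$, and once more at $a_{h+1}$. Its expected fee is at most $1+hq^r$.

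By the choice of $M$, burst $i$ waits less than $(X_i+1)s_i$. It misses at most $X_i\mathbf 1_{X_i<r}$ promises of its own scale and none of a coarser scale. Finer scales contribute weight at most $R/(M-1)$. The clairvoyant's expected weighted lateness is therefore at most $hA_-+hR/(M-1)$.

For an online policy, let $J_i$ be the least $j\in\{1,\dots,R\}$ such that it would ship during $[a_i,a_i+js_i]$ if $X_i=R$. Put $J_i=\infty$ if there is none. This variable is independent of $X_i$. Burst $i$ contributes weighted lateness at least $X_i-(X_i-J_i+1)^+$. If $X_i\ge J_i$, a shipment leaves in $[a_i,a_{i+1})$. Hence (1) and (A.2) give

$$\mathbb EC\ge h(1-q)\Big(A_+-\varepsilon A_--\frac{(1+\varepsilon)R}{M-1}\Big).$$

Let $M\to\infty$. □

The next instance is Meyerson's (2005). We include a proof because a carrier, unlike a permit buyer, pays after it has observed the wait.

**Proposition A.3.** *For $K\ge3$ and every $\varepsilon$, $\rho(K,1,\varepsilon)\ge\frac18\log_2(K-1)$.*

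**Proof.** Put $n=K-1$, $D_0=0$, and $D_k=K(2D_{k-1}+1)$. The promise is $D_n$. Method $k\in\{0,\dots,n\}$ has fee $2^k$ and transit time $D_n-D_k$, so it allows a wait of $D_k$.

A 0-cluster is one parcel. A $k$-cluster consists of $Q$ independent $(k-1)$-clusters whose starts are $2D_{k-1}+1$ apart. Here $Q\le K$ is drawn independently, with $\Pr(Q>j)=2^{-j}$ for $0\le j<K$. A $k$-cluster spans at most $D_k$. The history is one $n$-cluster, and its expected size is $2^n(1-2^{-K})^n\ge2^{n-1}$.

*Clairvoyant.* Let $2^kv_k$ be the expected least fee for delivering a $k$-cluster on time, so $v_0=1$. The cluster can be shipped whole or by subclusters. Let $Q'$ be the untruncated version of $Q$. It satisfies $\mathbb EQ'=2$ and $\mathbb E(Q'-x)^+\ge2^{-x}$ for $x\ge0$. Jensen's inequality gives

$$v_k\le\mathbb E\min\{1,Q'v_{k-1}/2\}\le v_{k-1}\big(1-2^{-1-2/v_{k-1}}\big).$$

The sequence decreases, so $v_n\le\exp(-n2^{-1-2/v_n})$. If $v_n>4/\log_2n$, this yields $v_n\le\exp(-\sqrt n/2)\le4/\log_2n$, a contradiction.

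*Online policy.* The clairvoyant is never late, so the online policy must almost surely never be late. Call the first parcel a *leader*. After a leader departs, the next parcel created is the next leader. Distinct leaders travel in distinct shipments. Assign every parcel to the most recent leader.

Consider a leader created at time $a$. Let $I_k$ indicate that it is still waiting after time $a+D_{k-1}$. Then $I_k=1$ forces a method of index at least $k$. Its shipment therefore costs at least $1+\sum_{k=1}^n2^{k-1}I_k$.

Let $Y_k$ count the parcels in its $k$-cluster that come after its $(k-1)$-cluster. All of them are created after $a+D_{k-1}$. The leader is thus assigned at most $1+\sum_kI_kY_k$ parcels.

Given the history through $a+D_{k-1}$ and the policy's randomness, the expected number of later sibling clusters is at most 1. So the conditional mean of $Y_k$ is at most $2^{k-1}$. Summing over the possible positions of leaders shows that the expected fee is at least the expected number of parcels. The ratio is at least $1/(2v_n)$. □

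**Proof of Proposition 1.** The promise is 1. Put $s_i=8^{-i}$ for $i\le h$ and $f=h^{-1/2}$, and take an integer $M\ge2$. The first method has fee $f$ and transit time exactly 1. The second has fee 1 and a transit time $\tau$ supported on $\{0,1-s_1,\dots,1-s_h\}$, with $\Pr(\tau\ge1-s_i)=M^{-i}$.

Burst $i$ has $M^i$ parcels and is created at $a_i$. Independently, each gap $a_{i+1}-a_i$ is $2s_i$ with probability $f$, and $s_i/2$ otherwise.

The clairvoyant sends each burst that precedes a long gap immediately by the first method. It sends the rest by the second method at $a_{h+1}$. Each of these bursts waits less than its own $s_i$. Hence $\mathbb EC^*\le1+hf^2=2$ and $\mathbb EZ^*\le h/M$.

An online policy that uses the first method at $a_i$ pays $f$. If it does not, the gap is long with probability $f$. In that event it either pays 1 during $[a_i,a_i+s_i]$ or incurs expected lateness at least 1 on burst $i$. Thus $\mathbb EC+\mathbb EZ\ge hf=\sqrt h$. Letting $M\to\infty$ in (1) gives $\alpha\ge\sqrt h/2$, and $h$ is arbitrary. □

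### A.5. From Prices to Targets

**Proof of Theorem 1.** *Upper bounds.* Fix a finitely supported law. Deterministic online policies produce finitely many vectors $(\mathbb EC,\mathbb EZ)$, and randomized policies produce their convex hull.

Suppose that no point of this polytope satisfies (1). Then a nonnegative vector $(y_0,y)$ strictly separates the polytope from the orthant below $(\alpha\mathbb EC^*,(1+\varepsilon)\mathbb EZ^*)$. By compactness, we may perturb it so that $y_0>0$. Taking expectations in (2) with $\mu=y/y_0$ contradicts the separation. Every $(\alpha,\varepsilon)$-rule therefore yields (1), and Theorem 2 gives all the upper bounds.

*Lower bounds.* A single parcel shows that $\rho\ge1$. Proposition A.3 supplies the term $\log K$.

For one method, let $r=\lfloor\frac12\log_2\min\{L,1/\varepsilon\}\rfloor$. If $r\ge1$, apply Proposition A.2 with $q=1/2$, $R=r$, and $h=2^r$. Then $hR\le L$, $A_+=r2^{-r}$, $A_-\le1$, and $\varepsilon2^r\le1$. Hence $\rho(1,L,\varepsilon)\ge(r-1)/4$.

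Finally, fix $x>0$ and put $q=\exp(-x/r)$. Let $R\to\infty$ and then $r\to\infty$. We obtain

$$(1-q)A_+\to(x+1)\exp(-x),\qquad(1-q)(A_++A_-)\to1,$$

and therefore

$$\Psi\to(1+\varepsilon)(x+1)-\varepsilon\exp(x).$$

For $\varepsilon=0$, this is unbounded in $x$. For $\varepsilon>0$, the choice $x=\ln(1+1/\varepsilon)$ gives $(1+\varepsilon)\ln(1+1/\varepsilon)$. By Proposition A.2, this value is a lower bound on $\rho(2,2,\varepsilon)$. Taking $h\to\infty$ first shows that it is also a lower bound on $\sup_L\rho(1,L,\varepsilon)$. Since $\rho$ is nondecreasing in $K$ and $L$, all cases follow. □

**Proof of Theorem 3.** Place a given history at a uniformly random index, sample the other histories, and follow the benchmark. This defines a one-consumer clairvoyant policy with expected fee $\mathrm{OPT}/N$ that attains the targets. The vector $\mu^i$ depends only on earlier consumers. Hence (2) gives

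$$\mathbb E[C^i+(\mu^i)^\top g^i]\le\alpha\,\mathrm{OPT}/N. \tag{A.3}$$

Let $z^i$ be the price vector just before the update of consumer $i$, and let $z$ be the vector after all updates. We have $\|g^i\|_2\le H$, so each update moves the prices by at most $\eta H$.

There are $\sum_id_i$ pairs of consumers whose plans are open at the same time. Each pair contributes at most one update between a consumer's appearance and its own update. Thus $\sum_i\|z^i-\mu^i\|_2\le\eta HN\bar d$. Squaring (4) and summing gives

$$\|z\|_2^2\le2\eta\sum_i(z^i)^\top g^i+\eta^2H^2N\le2\eta\sum_i(\mu^i)^\top g^i+\eta^2H^2N(1+2\bar d).$$

By (A.3), the choice of $\eta$, and $\mathrm{OPT}\ge NF_{\min}$,

$$\mathbb E\sum_iC^i+\frac{\mathbb E\|z\|_2^2}{2\eta}\le(\alpha+\tfrac12)\,\mathrm{OPT}.$$

The fee bound follows. The violation bound follows from $\sum_ig^i\le z/\eta$ and Jensen's inequality. □

**Proof of Corollary 1.** (a) Drop the promises shorter than the fastest transit time, because every plan misses them. Immediate shipping by the fastest method meets all the others. Use it with probability $\varepsilon/(1+\varepsilon)$, and otherwise use a policy satisfying (1). The mixture matches every late rate and has fee ratio at most $(\alpha+\varepsilon V)/(1+\varepsilon)$.

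In general, take $\varepsilon=1/V$ in Theorem 2(i). For $K=1$ and $V>1$, take $\varepsilon=1/(V-1)$ in Theorem 2(ii), which gives $1+\ln V$. For $V=1$, ship immediately.

(b) Let $w$ be the total weight of the history. The rule pays at most $\kappa cw$ beyond its flat fees. The benchmark pays at least $cw$ and at least its own flat fees.

(c) For each promise $l$ and each possible additional delay $\xi$, give the parcel due date $a+l-\xi$ with penalty $\mu_l\Pr(\xi)$. The total penalty is then the expected priced lateness, and the last sentence of Theorem 2 applies. □
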